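# A Sharp Accuracy Threshold for the Two-Sided Random Shift Characterization of the Exponential Distribution by Low Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Yanev characterized the exponential distribution, among laws with analytic density, by the equation $X_{r:n-1}+X_n/n\stackrel{d}{=}X_{r:n}+X_{n+1}/(n-r)$. We determine how accurately this equation must hold, in Kolmogorov distance, when $r/n\to0$. The threshold is $e^{-(1+o(1))n}$. Certain almost degenerate laws with entire densities attain this accuracy. A slightly smaller error forces any law on $(0,\infty)$ to be nearly exponential. When $r/n$ is bounded away from $0$ and $1$, every continuous law on $(0,\infty)$ is arbitrarily close to laws whose error is exponentially small in $n$.

## 1. Introduction and main results

Let $X_1,\dots,X_{n+1}$ be independent copies of a positive random variable $X$ with cdf $F$. Write $X_{j:m}$ for the $j$th smallest of $X_1,\dots,X_m$. For $1\le k\le n-1$ put
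$$r=n-k,\qquad \rho=r/n,\qquad \theta=k/n,$$
and consider the two-sided random shift equation
$$X_{r:n-1}+\frac1n X_n\stackrel{d}{=}X_{r:n}+\frac1k X_{n+1}.\tag{1}$$

Wesołowski and Ahsanullah [10] studied the version of (1) with unit exponential shifts. Chakraborty and Yanev [5] proved that (1) itself characterizes the exponential distribution when the density $f$ is given by its Maclaurin series and $f(0)>0$. Their method goes back to Arnold and Villaseñor [2]. It has also been applied to one-sided equations by Milošević and Obradović [7] and by Aleksić et al. [1].

These results concern exact equality. The natural strengthening is a stability theorem, saying that approximate equality implies approximate exponentiality. Such theorems are known for other characterizations, for example for the lack of memory property (Azlarov [3]; see also [11]). We know of none for (1). Here we show how far one can go when $n$ is large.

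Let $\Delta_{n,k}(F)$ be the Kolmogorov distance between the laws of the two sides of (1). Quantities of this kind underlie characterization-based tests of fit [8]. Put
$$d(F)=\inf_{\lambda>0}\ \sup_{x\ge0}\,|F(x)-1+e^{-\lambda x}|.$$
Matching medians shows that $d(F)\le1/2$ for continuous $F$. Let $\mathcal F$ be the class of cdfs with $F(0)=0$ whose density on $[0,\infty)$ extends to an entire function with $f(0)>0$. Members of $\mathcal F$ satisfy all the hypotheses of [5].

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $\rho_0>0$ such that the following hold whenever $\rho\le\rho_0$.*

*(i) There is $F\in\mathcal F$ with $d(F)\ge\frac12-\eta$ and $\Delta_{n,k}(F)\le e^{-n}\rho^{-3r}$.*

*(ii) Every cdf $F$ with $F(0)=0$ and $\Delta_{n,k}(F)\le e^{-n}\rho^{9r}$ satisfies $d(F)\le\eta$.*

Thus, for each fixed $d_0\in(0,1/2)$,
$$\inf\{\Delta_{n,k}(F):F(0)=0,\ d(F)\ge d_0\}=\exp\{-n+O(r\log(n/r))\}\qquad\text{as } r/n\to0.$$
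The same holds if the infimum is restricted to $\mathcal F$. For fixed $r$, the infimum is $e^{-n}$ up to a power of $n$. Part (ii) assumes no density. In particular, all exact solutions of (1) on $(0,\infty)$, however irregular, are uniformly close to exponential laws as $r/n\to0$.

For central ranks, an exponentially small error imposes no restriction on the shape of $F$.

**Theorem 2.** *Let $F_0$ be a continuous cdf with $F_0(0)=0$, and let $\eta\in(0,1/2)$. There are $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $\eta\le k/n\le1-\eta$, some $F\in\mathcal F$ satisfies*
$$\sup_x|F(x)-F_0(x)|\le\eta,\qquad \Delta_{n,k}(F)\le e^{-cn}.$$

We do not determine the best exponent for central ranks, and we do not treat $k=o(n)$.

The example in Theorem 1 has a simple heuristic origin. Let $r=1$ and $Y=\log\xi$, with $\xi$ unit exponential. This Gumbel law is min-stable, so $Y_{1:n-1}\stackrel d=Y_{1:n}+\log\frac n{n-1}$. For $X=n+Y$, the two shifts in (1) are almost deterministic, and their difference almost equals $\log\frac n{n-1}$. Moreover, $P(X\le0)\approx e^{-n}$. The random parts of the shifts still leave an error, and the main task is to remove it to all orders in $1/n$.

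We do this in a Banach algebra of formal series. Norms of this type, and the truncation of such series with exponentially small error, come from the analytic symbol calculus of Boutet de Monvel and Krée [4] and Sjöstrand [9]. We prove the facts about them that we use.

Section 2 contains the lemmas. The theorems are proved in Sections 3 and 4.

## 2. Preliminaries

Throughout, $C$ and the constants in $O(\cdot)$ do not depend on $n$ or $k$.

Every continuous cdf with $F(0)=0$ is a uniform limit of members of $\mathcal F$, namely of finite Erlang mixtures with a small exponential component. Also, $\Delta_{n,k}$ and $d$ are continuous in the uniform norm. It therefore suffices to construct continuous examples for which the required inequalities are strict.

Given a cdf $F$, let $A$ and $B$ be the cdfs of its order statistics $X_{r:n-1}$ and $X_{r:n}$. Put
$$G=B-A=\binom{n-1}{r-1}F^r(1-F)^k\le1,\qquad \ell_F=\frac{F'}{F(1-F)}.$$
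Then $A'=kG\ell_F$ and $G'/G=(r-nF)\ell_F$.

**Lemma 1.** *Let $Z\ge0$ be a random variable. Suppose that, almost surely, $F$ is absolutely continuous and $0<F<1$ on $[x-Z/k,\,x-Z/n]$. Then*
$$EA(x-Z/n)-EB(x-Z/k)=E\Big[k\int_{x-Z/k}^{x-Z/n}G\ell_F\,dy-G(x-Z/k)\Big].$$

**Proof.** Substitute $B=A+G$ and $A'=kG\ell_F$. ∎

We now define the algebra. Let $I$ be a compact interval or the half-line $(-\infty,4]$. In the first case put $|u|_*=\sup_I|u|$. In the second put
$$|u|_*=|u(-\infty)|+\sup_{x\le4}e^{4-x}|u(x)-u(-\infty)|.$$
Both norms are submultiplicative and dominate the uniform norm.

Fix $\delta>0$ and $0<T\le1$. Let $\mathcal A$ be the space of formal series $u=\sum_{j\ge0}u_j(x)\hbar^j$, with smooth complex coefficients on $I$, for which
$$\|u\|=\sum_{i,j\ge0}\frac{\delta^{i+j}T^j}{(i+j)!}\,|u_j^{(i)}|_*<\infty.$$
By Leibniz's rule and the inequality $\binom{i}{i_1}\le\binom{i+j}{i_1+j_1}$ for $0\le j_1\le j$, this is a commutative Banach algebra. The derivation $\zeta=\hbar\,d/dx$ is bounded on it, and
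$$\|\zeta\|\le T,\qquad \|\hbar^p\|=(\delta T)^p/p!.$$
We identify elements of $\mathcal A$ with the corresponding multiplication operators.

The next two lemmas pass from formal series to functions.

**Lemma 2.** *Let $h>0$ and $N\ge1$ satisfy $(N+1)h\le\delta T$. Put*
$$[u]=\sum_{j\le N}u_jh^j,\qquad \varepsilon_N=N!/N^N\le e\sqrt N\,e^{-N}.$$
*Then*
$$|[u]|_*\le\|u\|,\qquad |[u]'|_*\le\|u\|/\delta,$$
$$|[uv]-[u][v]|_*\le\varepsilon_N\|u\|\|v\|,\qquad |[\zeta u]-h[u]'|_*\le\varepsilon_N\|u\|.$$
*Consequently, $[\Psi(u)]=\Psi([u])+O(\varepsilon_N)$ for entire $\Psi$, and $[u^{-1}]=1/[u]+O(\varepsilon_N)$ for invertible $u$ and large $N$. These estimates are uniform on $I$. Their constants depend only on $\Psi$ and on bounds for $\|u\|$ and, in the second case, $\|u^{-1}\|$.*

**Proof.** Let $a_j$ be the contribution of $u_j$ to $\|u\|$. Then
$$|u_j|_*h^j\le a_j\frac{j!}{(N+1)^j},\qquad |u_j'|_*h^j\le a_j\frac{(j+1)!}{\delta(N+1)^j}.$$
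This gives the first two bounds. It also gives the fourth, because $h[u]'-[\zeta u]=h^{N+1}u_N'$.

The difference $[u][v]-[uv]$ is the sum of the terms $u_iv_jh^{i+j}$ with $i,j\le N<i+j$. For such indices,
$$i!\,j!/N^{i+j}\le i!\,(N-i)!/N^N\le\varepsilon_N,$$
which gives the third bound. By induction, $|[u^p]-[u]^p|_*\le(p-1)\varepsilon_N\|u\|^p$ for $p\ge1$, and summing the power series gives the assertion about $\Psi$. The last assertion follows from $[u][u^{-1}]=1+O(\varepsilon_N)$. ∎

**Lemma 3.** *In the setting of Lemma 2, let $S\in\mathcal A$ and $P=\zeta+S$. Suppose that $G\in C^1(I)$, $0<G\le1$, and $[S]=hG'/G+O(\varepsilon_N)$. If $x$ and $x+ht$ lie in $I$, then*
$$\big|G(x)[e^{tP}u](x)-(G[u])(x+ht)\big|\le C\varepsilon_N\Big|\int_0^t\|e^{sP}u\|\,ds\Big|,$$
*where $C$ depends only on a bound for $\|S\|$ and on the implied constant.*

**Proof.** Put $W(s,y)=G(y)[e^{sP}u](y)$. By Lemma 2,
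$$\partial_sW-h\,\partial_yW=O(\varepsilon_N\|e^{sP}u\|).$$
Integrate along the line $y=x+h(t-s)$, for $s$ between $0$ and $t$. ∎

For the rest of this section, take
$$I=(-\infty,4],\qquad T=\tfrac34,\qquad \delta=\tfrac32.$$
Write
$$z=e^x,\qquad \Phi(y)=\frac{e^y-1}{y},\qquad b=\frac1{\Phi(\hbar)}.$$
Let $\Pi u=\sum u_j(-\infty)\hbar^j$. This is a bounded homomorphism with $\Pi\zeta=0$. On the closed ideal $\mathcal I=\ker\Pi$, the operator $Ju=\int_{-\infty}^xu$ has norm at most $1+\delta$. Let $\beta_0$ be the measure with density $e^{-t}\exp(-e^{-t})$, that is, the law of $-\log\xi$.

**Lemma 4.** *The elements $\Phi(\pm z)$ are invertible in $\mathcal A$. The operator $P_0=\zeta+\hbar/\Phi(z)-bz$ satisfies $\|e^{tP_0}\|\le Ce^{4t/5}$ for $t\ge0$. The operators $\Phi(\zeta)$ and $\int e^{tP_0}\beta_0(dt)$ restrict to automorphisms of the Banach space $\mathcal I$.*

**Proof.** Let $K$ be the closure of $\{e^{x+y}:x\le4,\ y\in\mathbb C,\ |y|\le\delta\}$. Since $\delta<\pi/2$, the set $K\setminus\{0\}$ lies in the open right half-plane. If $g$ is holomorphic near $K$, Cauchy's estimates on discs of radius slightly larger than $\delta$ show that $g(z)\in\mathcal A$. This applies to $g(y)=1/\Phi(\pm y)$.

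Let $\mathcal B$ be the closed unital operator algebra generated by $\zeta$, $\hbar$ and all such $g(z)$. Its members preserve $\mathcal I$. The element $\hbar$ is central and quasinilpotent, so it lies in the Jacobson radical of $\mathcal B$. Since
$$\zeta g(z)-g(z)\zeta=\hbar zg'(z),$$
the quotient of $\mathcal B$ by its radical is commutative. Hence the spectrum of an element of $\mathcal B$ is the set of its values under the characters $\chi$ of $\mathcal B$.

For every character we have $\chi(\hbar)=0$, $|\chi(\zeta)|\le3/4$ and $\chi(z)\in K$. The last fact holds because $(\lambda-z)^{-1}\in\mathcal B$ for $\lambda\notin K$. Therefore
$$\operatorname{Re}\chi(P_0)=\operatorname{Re}(\chi(\zeta)-\chi(z))\le3/4,$$
and the spectral radius formula gives the growth bound. Finally,
$$\chi(\Phi(\zeta))=\Phi(\chi(\zeta))\ne0,\qquad \chi\Big(\int e^{tP_0}\beta_0(dt)\Big)=\Gamma(1-\chi(P_0))\ne0,$$
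so both operators are invertible in $\mathcal B$. ∎

Put $\omega(t)=e^{9t/10}$ for $t\ge0$ and $\omega(t)=e^{(\|P_0\|+1)|t|}$ for $t<0$. By Lemma 4, Duhamel's formula and Gronwall's inequality,
$$\|e^{tP}\|\le C\omega(t)\qquad(t\in\mathbb R)\tag{2}$$
for all $P$ in a neighborhood of $P_0$. Let $\mathcal M$ be the Banach space of measures $\alpha$ with $\|\alpha\|=\int\omega\,d|\alpha|<\infty$. Then $\hat\alpha(P)=\int e^{tP}\alpha(dt)$ is holomorphic in $(\alpha,P)$ for $P$ in this neighborhood. Let $\nu$ be the uniform law on $[0,1]$.

For small $w\in\mathcal I$ and a small scalar $a$, define
$$v=1+Jw,\qquad H=zv,\qquad H'=z(v+w),\qquad \ell=\frac{v+w}{v\,\Phi(-H)},$$
$$S=(\hbar+a)e^{-H}\ell-bH',\qquad P=\zeta+S,$$
$$\mathcal N(w;\alpha,\beta,a)=\hat\alpha(P)(b\ell)-\hat\beta(P)1.$$
For $w=0$ and $a=0$ we have $P=P_0$. The expression $\mathcal N$ is the formal counterpart of the right side of Lemma 1, divided by $G$, with $H$ playing the role of the cumulative hazard.

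**Lemma 5.** *There is $\kappa>0$ with the following property. Suppose that $\alpha,\beta,a$ are real and*
$$\|\beta-\beta_0\|\le\kappa,\qquad \|\alpha-\beta*\nu\|+|a|\le\kappa.$$
*Then there is a real $w\in\mathcal I$, depending continuously on $(\alpha,\beta,a)$, such that*
$$\|w\|\le C(\|\alpha-\beta*\nu\|+|a|),\qquad \mathcal N=b\,\hat\alpha(\hbar+a)-\hat\beta(\hbar+a).\tag{3}$$

**Proof.** We have $\Pi\ell=1$ and $\Pi(Pu)=(\hbar+a)\Pi u$. Hence $\Pi\mathcal N$ is the expression on the right of the identity in (3). It remains to solve $(1-\Pi)\mathcal N=0$ in $\mathcal I$.

First let $a=0$ and $\alpha=\beta*\nu$. Then
$$\mathcal N=\hat\beta(P)\big(\Phi(P)(b\ell)-1\big).\tag{4}$$
We compute the inner factor. Put $F=1-e^{-H}$ and $\tilde P=\zeta-bH'$. From $F\ell=H'$ and $\zeta F=\hbar e^{-H}H'$ we obtain $FPu=\tilde P(Fu)$ for all $u$. Since $\tilde P1=-bH'$, it follows that
$$F\,\Phi(P)(b\ell)=\Phi(\tilde P)(bH')=1-e^{\tilde P}1.$$

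The element $\Theta_t=\int_0^te^{s\zeta}H'\,ds$ satisfies $\partial_t\Theta_t=\zeta\Theta_t+H'$. Hence $e^{-b\Theta_t}$ solves $\partial_tu=\tilde Pu$ with initial value $1$, and so $e^{\tilde P}1=e^{-b\Theta_1}$. Using $\zeta z=z(\zeta+\hbar)$ and $\zeta v=\hbar w$, we find
$$\hbar\Theta_1=(e^\zeta-1)H=z\big((e^\hbar-1)v+\hbar e^\hbar\Phi(\zeta)w\big).$$
Thus $b\Theta_1=H+zy$, where $y=be^\hbar\Phi(\zeta)w$. Therefore
$$F\cdot\big(\Phi(P)(b\ell)-1\big)=e^{-H}(1-e^{-zy}).$$
Since $F=zv\Phi(-H)$, cancelling $z$ gives
$$\Phi(P)(b\ell)-1=\frac{e^{-H}\Phi(-zy)}{v\,\Phi(-H)}\;y.\tag{5}$$

By (4) and (5), $\mathcal N(0;\beta*\nu,\beta,0)=0$ for every $\beta$. At $\beta=\beta_0$, the derivative with respect to $w$ at this point is
$$\hat\beta_0(P_0)\,\Phi(z)^{-1}\,be^\hbar\,\Phi(\zeta).$$
By Lemma 4 this is an automorphism of $\mathcal I$.

The implicit function theorem now gives a locally unique holomorphic solution $w(\alpha,\beta,a)$. By uniqueness, it is real for real data and vanishes when $\alpha=\beta*\nu$ and $a=0$. The bound in (3) follows from its local Lipschitz continuity. ∎

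## 3. Proof of Theorem 1

Throughout this section, $\rho$ is sufficiently small. Note that $n\ge1/\rho$.

### Part (i)

**Step 1: a family of candidates.** Fix $\kappa'\in(0,1/4]$, to be chosen below. Let $\mathcal V$ be the set of real functions $g$ on $(-\infty,4]$ with $|g(x)|\le\kappa'e^{x-4}$ and Lipschitz constant at most $\kappa'$. This set is convex and compact in the uniform norm. For $g\in\mathcal V$ put
$$V(x)=1+\int_{-\infty}^{\min(x,4)}g,\qquad F_g(x)=1-\exp(-e^xV(x)),\qquad x\in\mathbb R.$$
Then $3/4\le V\le5/4$ and $V+V'\ge1/2$, so $F_g$ is an absolutely continuous cdf.

Let $m=1/\rho-\log(1/\rho)$. Let $Y$ have the continuous cdf that equals $F_g$ on $[-m,\infty)$, is linear on $[-m-1,-m]$, and vanishes on $(-\infty,-m-1]$. Put $X=\mu+Y$, where $\mu$ is determined by
$$k\,Ee^{-rX/n}=n\,Ee^{-rX/k}.\tag{6}$$
Explicitly,
$$\frac{\rho^2\mu}{\theta}=\log\frac1\theta+\log\frac{Ee^{-\rho Y/\theta}}{Ee^{-\rho Y}}=\rho+O(\rho^2).$$
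Hence $\mu=1/\rho+O(1)$, uniformly in $g$. In particular, $X>0$.

**Step 2: a fixed point.** Put
$$h=\log(1+1/k),\qquad b_h=kh=1/\Phi(h),\qquad a=(r-1)h.$$
Let $\beta$ be the law of $-Y/b_h$, and define the measure $\alpha$ by
$$\int\varphi\,d\alpha=E\int_0^{\rho X/b_h}\varphi(t-Y/b_h)\,dt.$$

The density of $F_g$ differs from $e^x\exp(-e^x)$ by at most $C\kappa'e^x(1+e^x)\exp(-e^x/2)$. Since $b_h\to1$ and $m\to\infty$ as $\rho\to0$, it follows that $\|\beta-\beta_0\|\le C\kappa'+o(1)$, uniformly in $g$. We fix $\kappa'$ so that this is at most $\kappa$ for small $\rho$.

Next, $|\rho X/b_h-1|\le C\rho(1+|Y|)$. The left tail of $Y$ is $O(e^{-|y|})$ and its right tail is doubly exponential. Therefore
$$\|\alpha-\beta*\nu\|\le E\Big|\int_1^{\rho X/b_h}\omega(t-Y/b_h)\,dt\Big|\le C\rho.$$
Also $a=O(\rho)$. Lemma 5 thus gives $w\in\mathcal I$ with $\|w\|\le C\rho$.

We apply Lemma 2 with $N=n$. This is permitted because $(n+1)h\le9/8=\delta T$. It shows that $[w]\in\mathcal V$ for small $\rho$. By dominated convergence, $\mu$, $\alpha$ and $\beta$ depend continuously on $g$, and hence so does $[w]$. Schauder's theorem gives $g\in\mathcal V$ with $g=[w]$. We fix this $g$.

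**Step 3: the error.** Form $G$ and $\ell_{F_g}$ from $F_g$. On $I$ we have $[v]=V$. Lemma 2 therefore gives
$$[b\ell]=b_h\ell_{F_g}+O(\varepsilon_n),\qquad [S]=hG'/G+O(\varepsilon_n).$$

Let $D(x)$ be the left side of Lemma 1 for the parent cdf $F_g(\cdot-\mu)$ and the shift $Z=X$, evaluated at the point $x+\mu+\mu/k$. A change of variable gives
$$D(x)=b_h\int(G\ell_{F_g})(x+ht)\,\alpha(dt)-\int G(x+ht)\,\beta(dt).$$
On the supports of $\alpha$ and $\beta$ we have $ht\le(m+3)/k\le2$. For $x\le2$, Lemma 3 and (2) therefore yield
$$D(x)=G(x)[\mathcal N](x)+O(\varepsilon_n).$$

By (3), $\mathcal N$ is the Taylor series of a function of $\hbar$ that is holomorphic and uniformly bounded on $|\hbar|\le1/2$. So $[\mathcal N]$ differs by $O((2h)^n)$ from the value of this function at $\hbar=h$. That value is
$$b_h\hat\alpha(rh)-\hat\beta(rh)=\frac{e^{r\mu/k}}r\big(k\,Ee^{-rX/n}-n\,Ee^{-rX/k}\big),$$
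which vanishes by (6). Hence $|D(x)|\le C\sqrt n\,e^{-n}$ for $x\le2$.

For $x>2$, each of the two cdfs being compared is within
$$\binom{n-1}{k}(1-F_g(1))^k+P(Y>k)\le C\binom nre^{-n}$$
of $1$. Here we used $1-F_g(1)\le e^{-2}$.

It remains to replace the parent cdf $F_g(\cdot-\mu)$ by the cdf $F$ of $X$. The two agree on $[\mu-m,\infty)$. So $A$ and $B$ each change by at most
$$\binom nrF_g(-m)^r\le\binom nr(2e^{-m})^r=\binom nr(2/\rho)^re^{-n}.$$
Since $\binom nr\le(e/\rho)^r$ and $n\le\rho^{-r}$, we conclude that
$$\Delta_{n,k}(F)\le Ce^{-n}(2e/\rho^2)^r<e^{-n}\rho^{-3r}.$$

Finally, the laws of $Y$ are tight and $\mu\to\infty$ as $\rho\to0$. Every exponential density is at most $1/x$ at $x$. Hence every exponential cdf is almost constant on an interval about $\mu$ that carries almost all the mass of $X$. It follows that $d(F)\to1/2$, which proves (i). ∎

### Part (ii)

Consider any sequence of triples $(n,k,F)$ that satisfy the hypothesis of (ii), with $\rho\to0$. We must show that $d(F)\to0$.

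Let $\phi$, $\phi_A$ and $\phi_B$ be the Laplace transforms of $X$, $X_{r:n-1}$ and $X_{r:n}$. Put $\psi(\sigma)=\sigma\phi(\sigma)$ and $\Sigma=\rho^{-2}$. Since $F(0)=0$, we may rescale $X$ so that $\phi(\Sigma)=\rho^2$, that is, $\psi(\Sigma)=1$. This changes neither $d(F)$ nor $\Delta=\Delta_{n,k}(F)$.

Let $Q$ be the quantile function of $F$, and let $U$ have the Beta$(r,k)$ law. Then $\phi_A(s)=Ee^{-sQ(U)}$. Define
$$q(\sigma)=\frac{E[Ue^{-n\sigma Q(U)}]}{\rho\,\phi_A(n\sigma)}.$$
We have $q(0)=1$. The function $q$ is nonincreasing, because $U$ and $Q(U)$ have nonnegative covariance under every tilted law.

The Beta$(r,k+1)$ density is $(1-u)/\theta$ times the Beta$(r,k)$ density. Hence
$$\phi_B(n\sigma)=\theta^{-1}(1-\rho q(\sigma))\,\phi_A(n\sigma).$$
The Laplace transforms of the two sides of (1) differ by at most $\Delta$. Evaluating them at $n\sigma$ gives
$$\Big|(1-\rho q(\sigma))\frac{\psi(\sigma/\theta)}{\psi(\sigma)}-1\Big|\le R(\sigma):=\frac{\Delta}{\phi(\sigma)\phi_A(n\sigma)}.\tag{7}$$

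**Step 1: $R\le\rho^3$ on $[0,\Sigma]$.** Suppose that $0<\sigma\le\Sigma$ and $R(\sigma)\le\rho^3$. By (7),
$$\phi(\sigma/\theta)\ge\theta(1-\rho^3)\phi(\sigma)\ge\rho^2/2.$$
Since $\log\phi$ is convex, the mean of $X$ under the law tilted by $e^{-\sigma X/\theta}$ is at most
$$\frac{\theta}{\rho\sigma}\log\frac1{\theta(1-\rho^3)}\le\frac1\sigma.$$
Markov's inequality for this tilted law gives
$$F\Big(\frac{1+\rho}\sigma\Big)\ge\frac\rho{1+\rho}\,\phi(\sigma/\theta)\ge\frac{\rho^3}3.$$
If $X_1,\dots,X_r$ are all at most $(1+\rho)/\sigma$, then so is $X_{r:n-1}$. Therefore
$$\phi_A(n\sigma)\ge e^{-n-r}(\rho^3/3)^r\ge e^{-n}(\rho^3/9)^r.\tag{8}$$
The hypothesis on $\Delta$ now gives
$$R(\sigma)\le\rho^{-2}(9\rho^6)^r\le9\rho^4<\rho^3.$$
Since $R$ is continuous and $R(0)=\Delta<\rho^3$, it cannot reach $\rho^3$ on $[0,\Sigma]$. Thus $R\le\rho^3$ and (8) hold on the whole interval.

By (7), $\log\psi(\sigma/\theta)-\log\psi(\sigma)=\rho q(\sigma)+O(\rho^2)$. We sum this over the points $\Sigma\theta^j$, $j\ge1$, and use the monotonicity of $q$ and $\phi$ between them. The result is
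$$\log\psi(\sigma)=-\int_\sigma^\Sigma q(t)\frac{dt}t+O\Big(\rho\log\frac1\rho\Big),\qquad \rho\le\sigma\le\Sigma.\tag{9}$$

**Step 2: decay of $q$.** By (9), $\psi\le2$ on $(0,\Sigma]$. Hence $F(x)\le e\,\phi(1/x)<6x$ for $x\ge\rho^2$, and
$$Q(u)\ge u/6\qquad(u\ge6\rho^2).\tag{10}$$
We split the expectation defining $q$ at $U=F(2/\sigma)$ and use (8). For $\sigma\le\Sigma$ this gives
$$\rho q(\sigma)\le F(2/\sigma)+\frac{e^{-2n}}{\phi_A(n\sigma)}\le\frac{12}\sigma+e^{-n/2}\le\frac{13}\sigma.$$
By (9), it follows that $\psi\ge1/2$ on $[32/\rho,\Sigma]$.

For $8\rho^2\le x\le\rho/4$, take $\sigma=8/x$ in the inequality
$$\phi(\sigma)\le F(x)+e^{-\sigma x/2}\phi(\sigma/2).$$
We obtain $F(x)\ge(\frac12-4e^{-4})x/8\ge x/20$. Hence
$$Q(u)\le20u\qquad(\rho^2\le u\le\rho/80).\tag{11}$$

Now let $80\le\sigma\le1/\rho$ and $u_0=\rho/\sigma$, so that $n\sigma u_0=r$. By (11),
$$\phi_A(n\sigma)\ge e^{-20r}P(U\le u_0).$$
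The form of the beta density gives $P(U\le ju_0)\le j^rP(U\le u_0)$ for $j\ge1$. Choose an absolute constant $j_0\ge6$ such that $(j+1)e^{20-j/6}\le1$ for all $j\ge j_0$. Splitting the range of $U$ at the points $ju_0$ and using (10), we get
$$\rho q(\sigma)\le u_0\Big(j_0+\sum_{j\ge j_0}(j+1)\big((j+1)e^{20-j/6}\big)^r\Big)\le Cu_0.$$
Since $q$ is nonincreasing and at most $1$, this proves
$$q(\sigma)\le C/\sigma\quad(0<\sigma\le1/\rho),\qquad q(\sigma)\le C\rho\quad(\sigma\ge1/\rho).\tag{12}$$

**Step 3: passage to the limit.** By (9) and (12), $\phi(\sigma/\rho)/\rho\to1/\sigma$ for each fixed $\sigma>0$. The continuity theorem for Laplace transforms of measures [6, XIII.1] gives $F(\rho x)/\rho\to x$. Hence $Q(\rho y)/\rho\to y$, locally uniformly in $y$.

The number $q(\sigma)$ is the mean of the density on $(0,1/\rho)$ proportional to
$$y^{r-1}(1-\rho y)^{k-1}e^{-r\sigma Q(\rho y)/\rho}=y^{r-1}\exp\{-r((1+\sigma)y+o(1))\}.$$
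Here $o(1)$ is locally uniform in $y$, and the left side is everywhere at most $y^{r-1}e^{-ry/2}$.

Along a subsequence with constant $r$, dominated convergence gives $q(\sigma)\to1/(1+\sigma)$, the mean of the limiting gamma law. Along a subsequence with $r\to\infty$, Laplace's method gives the same limit, because $\log y-(1+\sigma)y$ has its unique maximum at $1/(1+\sigma)$. Therefore $q(\sigma)\to1/(1+\sigma)$ along the whole sequence.

By (9), (12) and dominated convergence,
$$\log\psi(\sigma)\to-\int_\sigma^\infty\frac{dt}{t(1+t)}=\log\frac\sigma{1+\sigma}.$$
Thus $\phi(\sigma)\to1/(1+\sigma)$, and $F$ converges weakly to the unit exponential cdf. The limit is continuous, so the convergence is uniform. This completes the proof of Theorem 1. ∎

## 4. Proof of Theorem 2

By uniform approximation, we may assume that $F_0$ is Lipschitz and that its law is supported by $[1/L,L]$ for some $L>1$. It then suffices to find $F$ within $\eta/2$ of $F_0$. The constants below may depend on $F_0$ and $\eta$.

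Choose $x_0$ with $F_0(x_0)=\rho$. We use the algebra $\mathcal A$ with
$$I=[x_0-\delta,x_0+\delta],\qquad T=\delta,$$
where $\delta<1/(2L)$ is small and independent of $n$ and $k$. The operator $Ju=\int_{x_0}^xu$ has norm at most $2\delta$. In Lemma 2 we take $h=1/k$ and $N=\lfloor\delta^2k\rfloor-1$.

**Step 1: the formal solution.** Put $M=2L/\eta+1$, and let $X$ have any law on $[1/(2L),2L]$. For $\ell\in\mathcal A$ with $\|\ell\|<2M$, define
$$S=\frac\ell\theta\Big(\rho-\frac{\rho e^{J\ell}}{\theta+\rho e^{J\ell}}\Big),\qquad P=\zeta+S.$$
Then $\|P\|=O(\delta)$. Consider the equation
$$E\Big[\int_0^{\rho X}e^{(t-X)P}\ell\,dt-e^{-XP}1\Big]=0.\tag{13}$$
Its left side equals $\rho(EX)\ell-1+\mathcal R(\ell)$, where $\mathcal R$ is holomorphic and $O(\delta)$ on the ball $\|\ell\|<2M$. By Cauchy's estimates, for small $\delta$ the map
$$\ell\mapsto\frac{1-\mathcal R(\ell)}{\rho\,EX}$$
is a contraction of the ball $\|\ell\|\le M$ into itself.

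Its fixed point solves (13), is real, and depends continuously on the cdf of $X$. It also lies within $O(\delta)$ of $1/(\rho EX)$. By Lemma 2, $[\ell]$ therefore belongs to the compact convex set $\mathcal W$ of functions $I\to[1/(4L),M]$ with Lipschitz constant at most $M/\delta$.

**Step 2: a fixed point.** For $g\in\mathcal W$, define $F=\rho e^{Jg}/(\theta+\rho e^{Jg})$ on $I$, so that $\ell_F=g$ there. Extend $F$ by
$$F(x)=F(x_0-\delta)\,\frac{F_0(x+\delta)}{\rho}\qquad(x<x_0-\delta),$$
$$1-F(x)=(1-F(x_0+\delta))\,\frac{1-F_0(x-\delta)}{\theta}\qquad(x>x_0+\delta).$$
This is a continuous cdf, its law is supported by $[1/(2L),2L]$, and it lies within $O(\delta)$ of $F_0$. We fix $\delta$ so that this distance is less than $\eta/2$.

Step 1, applied with $X\sim F$, defines a continuous map $g\mapsto[\ell]$ of $\mathcal W$ into itself. By Schauder's theorem it has a fixed point, which we now use.

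**Step 3: the error.** Lemma 2 gives $[S]=hG'/G+O(\varepsilon_N)$. Let $n$ be so large that $2L/k\le\delta/4$. For $|x-x_0|\le\delta/2$, Lemma 1 shows that the cdfs of the two sides of (1) differ at $x$ by
$$E\Big[\int_0^{\rho X}(G\ell_F)(x+h(t-X))\,dt-G(x-hX)\Big].$$
By Lemma 3 and (13), this is $O(\varepsilon_N)$.

Since $g\ge1/(4L)$, the numbers $|F(x_0\pm\delta/4)-\rho|$ are bounded away from zero. By Hoeffding's inequality, both order statistics lie within $\delta/4$ of $x_0$, except with probability $O(e^{-c'n})$ for some $c'>0$. The shifts are at most $\delta/4$. Hence the two cdfs differ by $O(e^{-c'n})$ for $|x-x_0|>\delta/2$.

Finally, $N\ge\delta^2\eta n-2$. So $\Delta_{n,k}(F)<e^{-cn}$ for some $c>0$ and all large $n$, and the theorem follows. ∎
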